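# Near-optimal process flexibility designs under disruptions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Worst-case analysis can rank given flexibility designs, but it has not shown how to build one that competes with the best design for an arbitrary arc budget. We solve this problem up to a constant factor in the number of arcs, with no loss in sales. Plant capacities are arbitrary, the system may be unbalanced, and demand lies in any symmetric uncertainty set. Arcs and plants are disrupted adversarially, with no more disrupted plants than there are products. We prove that a random design, built from the capacities and a list of plant degrees, is with high probability at least as robust as every design with those degrees. It uses only a constant factor more arcs. For integer capacities, this yields a randomized polynomial-time algorithm whose output has $O(M)$ arcs and matches the worst-case sales of the best design with $M$ arcs. For identical plants, one design with $O(M)$ arcs does so for all symmetric uncertainty sets simultaneously. For unequal plants, such a universal design costs at most a logarithmic factor, and this order can be necessary. The absolute constant in our bounds is very large.

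**KEYWORDS:** Worst-case analysis; process flexibility design; disruptions; approximation algorithms; random graphs

## 1. Introduction

A firm must decide which plants can make which products before it learns what customers will order and which of its facilities will fail. Each plant–product arc is expensive. Since Jordan and Graves (1995), the main question in process flexibility has therefore been where to place a limited number of arcs.

Mehmanchi, Bidkhori and Prokopyev (2020) study this question when an adversary chooses the demand from a symmetric set and disrupts $\alpha$ arcs and $\gamma$ plants. They express worst-case sales through the Plant Cover Index under Disruptions (PCID). For $n$ identical plants and $n$ products, they prove that the 2-long chain is the best connected design with $2n$ arcs, for all uncertainty sets at once. For other budgets, unbalanced systems and unequal capacities, they propose a heuristic without a performance guarantee.

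Two questions remain. Can one efficiently construct a provably good design in their general model? Does every budget admit a design that, like the 2-long chain, can be chosen without knowing the uncertainty sets? We answer both up to constant factors in the number of arcs. Our benchmark is the best design for the instance at hand, and we match its worst-case sales in full.

### 1.1. Results and contributions

There are $m$ plants and $n$ products. Throughout, demand uncertainty is symmetric and $\gamma\le n$. The latter condition is no restriction when $m\le n$.

In Section 3, we define an index that depends on a design only through its sorted plant degrees, and we show that it bounds PCID from above. In Section 4, we show that a random design with a constant factor more arcs has PCID at least this index, with high probability. Both steps are first carried out for small degrees and then extended to all degrees. Hence, a constant factor in arcs compensates for any advantage that careful wiring can provide (Theorem 1).

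In Section 5, we construct a single design that is at least as robust as all designs with $M$ arcs. If the capacities take $L$ distinct values, it has
$$O\big(M\min\{L,\ 1+\ln(mn/M)\}\big)$$
arcs (Theorem 2). In particular, $O(M)$ arcs suffice for identical plants. There are balanced systems in which a factor of order $L$ is necessary, for $L$ up to order $\log n$ (Theorem 3).

In Section 6, we remove this extra factor when the uncertainty sets are known. For integer capacities, a randomized polynomial-time algorithm matches the best $M$-arc design using $O(M)$ arcs. It also approximates, within a constant factor, the fewest arcs needed to guarantee a given level of sales (Theorem 4). To our knowledge, this is the first such guarantee for arbitrary capacities and symmetric uncertainty sets, even without disruptions.

We have not optimized the constant, and it is far too large for numerical use. The results concern orders of growth and approximability.

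### 1.2. Literature review

The closest works are Mehmanchi et al. (2020) and Simchi-Levi and Wei (2015). The latter introduced the plant cover index and the resulting partial order on designs without disruptions. We use the PCID formula of the former. The optimality theorems of both papers concern the 2-long chain.

A second line of work takes full flexibility as the benchmark and tolerates a loss. Chou et al. (2011) obtain a $1-\epsilon$ fraction of its sales with average degree $O(1/\epsilon)$ under bounded demand variation. For random demand, Chen et al. (2015) reduce the degree to $O(\ln(1/\epsilon))$. Chen et al. (2019) extend this to heterogeneous systems in which no node is too large. Unlike us, they allow asymmetric demand. Li et al. (2026) find the sharp degree threshold for identical plants and bounded demand distributions. The matching lower bounds in this line come from particular hard instances, whereas our guarantee holds instance by instance and under adversarial disruptions.

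With identical plants and no disruptions, prescribing one value of PCID amounts to asking for a disperser. Radhakrishnan and Ta-Shma (2000) show that random dispersers have optimal degree up to a constant factor. We need such a comparison at all set sizes simultaneously, with arbitrary weights and with deletions.

Several of our tools are borrowed. Capacity-proportional sampling of arcs appears in Chou et al. (2011) and Chen et al. (2019). Lemma 3 uses correlated sampling (Kleinberg and Tardos, 2002) and a form of dependent random choice (Fox and Sudakov, 2011). Plant disruptions are dualized as in Bertsimas and Sim (2004). Comparison against an optimum with fewer resources is known as resource augmentation; see, e.g., Roughgarden and Tardos (2002).

## 2. Definitions

### 2.1. Flexibility designs, uncertainty sets and PCID

The plants $A=\{1,\dots,m\}$ have capacities $c_1\ge\dots\ge c_m>0$, and $B$ is a set of $n\ge2$ products. A design is a set of arcs $\mathcal D\subseteq A\times B$, each of capacity $c^{(a)}$. Following Mehmanchi et al. (2020), we exclude isolated vertices, so $|\mathcal D|\ge\max\{m,n\}$. We write $N(\cdot)$ for neighborhoods and $e(U,T)$ for the number of arcs between $U\subseteq A$ and $T\subseteq B$.

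The demand uncertainty set $\mathcal U_d\subset\mathbb R^n_+$ is nonempty, compact and *symmetric*, that is, closed under permutations of coordinates. Sales are the maximum flow from plants to products. Let $R(\mathcal D)$ be the minimum sales over all $\mathbf d\in\mathcal U_d$ and all deletions of at most $\alpha$ arcs and $\gamma$ plants.

**Assumption 1.** *The number of plant disruptions satisfies $\gamma\le n$.*

For $S\subseteq A$, let $c_\gamma(S)$ be the capacity left in $S$ after its $\gamma$ largest plants are removed. For integers $0\le k\le n$ and $\ell\ge0$, put
$$\delta_\gamma^{k,\ell}(\mathcal D)=\min\{c_\gamma(A\setminus U):\ U\subseteq A,\ T\subseteq B,\ |T|=n-k,\ e(U,T)\le\ell\}.\tag{1}$$
This is PCID minimized over plant disruptions. Let $\varphi(k)=\min_{\mathbf d\in\mathcal U_d}\sum_{j\le k}d_j$. Remark 3(vi) and Proposition 2 of Mehmanchi et al. (2020) give
$$R(\mathcal D)=\min_{0\le k\le n,\ 0\le\ell\le mn}\big\{\delta_\gamma^{k,\ell}(\mathcal D)+\varphi(k)+c^{(a)}(\ell-\alpha)^+\big\}.\tag{2}$$

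**Definition 1.** Design $\mathcal G$ *dominates* $\mathcal D$ if $\delta_\gamma^{k,\ell}(\mathcal G)\ge\delta_\gamma^{k,\ell}(\mathcal D)$ for all $k$, all $\ell$ and all $\gamma\le n$.

By (2), domination implies $R(\mathcal G)\ge R(\mathcal D)$ for every symmetric $\mathcal U_d$, every $c^{(a)}$ and $\alpha$, and every $\gamma\le n$. Adding arcs never decreases (1).

### 2.2. Profiles and the random design

Fix the constants
$$\eta=10^{-12},\quad \Gamma=10^{13},\quad \varepsilon=10^{-16},\quad \beta=10/\varepsilon,\quad \zeta=10^{-36},\quad C=10^{43}.$$

A *profile* is a nonincreasing vector $\mathbf x\in\{1,\dots,n\}^m$, and $|\mathbf x|=\sum_i x_i$. A design *fits* $\mathbf x$ if its plant degrees, sorted in nonincreasing order, are coordinatewise at most $\mathbf x$. Its large degrees need not belong to its large plants. A profile is *thin* if $x_1\le n/C$.

**Definition 2.** The random design $\mathcal G(\mathbf x)$ is built as follows. All choices are independent, and repeated arcs are merged.

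1. Each plant with $x_i>n/C$ is joined to all products.
2. Each other plant is joined to a uniformly random set of $Cx_i$ products.
3. The plants of Step 2 are divided greedily into maximal consecutive *blocks* $b$ with $\sum_{i\in b}x_i\le\zeta n$. In each block, each product picks one plant uniformly and one with probability proportional to capacity, and is joined to both.

Two consecutive blocks have total degree above $\zeta n$. Hence, whenever $|\mathbf x|\ge n$,
$$|\mathcal G(\mathbf x)|\le C|\mathbf x|+2n\Big(\frac{2|\mathbf x|}{\zeta n}+1\Big)\le 2C|\mathbf x|.\tag{3}$$

## 3. Degree index and PCID

Until Section 4.3, profiles are thin and isolated products are permitted. Fix $k<n$, $\ell$ and $\gamma$, and let $t=n-k$. We call $t$ *small* if $t\le\eta n$ and *large* otherwise.

### 3.1. The degree index

For an integer degree $1\le x\le n/C$, define
$$\lambda=\lambda(x)=\frac{tx}{n},\qquad J=\varepsilon t\ln\frac nt,\qquad K=\varepsilon\Big(\ell+\frac{tk}{n}\Big).$$
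Here $\lambda$ is the expected number of arcs from a plant to a random $t$-set. The budget $K$ measures the adversary's ability to delete or avoid arcs, and $J$ measures its freedom in choosing $T$. We write $\lambda_i=\lambda(x_i)$.

A degree, or a plant of that degree, is *safe* if $\lambda>K$. No plant is safe when $t$ is small.

For small $t$ and $z>0$, let
$$\kappa(x)=1-e^{-\Gamma\lambda},\qquad \psi(z,x)=\min\Big\{\kappa(x),\ \frac{\Gamma x}{4n}+\frac{\Gamma\lambda}{z}+e^{-z}\Big\}.$$
For large $t$, let
$$\psi(z,x)=\kappa(x)=\begin{cases}1-(k/n)^{\Gamma x},&x\le k/10,\\ 1,&x>k/10.\end{cases}$$
For $a>0$ and $\nu\ge1$, put
$$\omega_\nu(a,x)=\begin{cases}a,&x\text{ safe},\\ \min\{\nu\lambda,\ \int_0^a\psi(z,x)\,dz\},&\text{otherwise.}\end{cases}$$
The *degree index* of a thin profile is
$$\Phi_\gamma^{k,\ell}(\mathbf x)=\sup_{\mu>0,\ \nu\ge1,\ \tau>0}\Big\{\mu\Big[\sum_i\omega_\nu\Big(\frac{\min\{c_i,\tau\}}{\mu},x_i\Big)-J-\nu K\Big]-\gamma\tau\Big\}.\tag{4}$$

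The first lemma explains why sorted degrees suffice.

**Lemma 1.** *If $a_1\ge\dots\ge a_m>0$ and $\mathbf x'$ is a permutation of a thin profile $\mathbf x$, then $\sum_i\omega_\nu(a_i,x_i')\le\sum_i\omega_\nu(a_i,x_i)$.*

*Proof.* As a function of the integer $x$, $\psi(z,x)$ is nondecreasing and $\psi(z,x)/x$ is nonincreasing. The second property follows from concavity, except at the jump of $\kappa$ for large $t$. There it follows from $(k/n)^{\Gamma x}\le2^{-x}\le1/(x+1)$.

The derivative of $\omega_\nu$ in $a$ equals $1$ for safe degrees, which are the largest ones. For other degrees it equals, almost everywhere,
$$\psi(a,x)\cdot\mathbb 1\Big\{\lambda^{-1}\int_0^a\psi(z,x)\,dz<\nu\Big\}\le1.$$
It is therefore nondecreasing in $x$. Thus $\omega_\nu$ is supermodular, and sorting an inverted pair of degrees cannot decrease the sum. □

### 3.2. Disruption plans

A *plan* assigns each plant one of the following treatments. A treatment has a target $q$, thought of as the chance that the plant stays outside $U$ in (1), and two charges.

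| Treatment | Available when | Target $q$ | First charge | Second charge |
|---|---|---|---|---|
| Leave | always | $1$ if safe, otherwise $\kappa(x)$ | $0$ | $0$ |
| Cut | not safe | $0$ | $\lambda$ | $\lambda$ |
| Hide | $t$ small | any power of $\frac12$ in $[\frac{\Gamma x}{8n},\frac12]$ | $0$ | $\lambda\ln(1/q)$ |

**Lemma 2.** *For every $a>0$, $\nu\ge1$ and $x$, some treatment satisfies*
$$aq+(\nu-1)(\text{first charge})+(\text{second charge})\le\omega_\nu(a,x).$$

*Proof.* Leave the plant if it is safe. Otherwise, cut it if $\omega_\nu=\nu\lambda$. In the remaining case $\omega_\nu=\int_0^a\psi$. If $\psi(a,x)=\kappa$, this integral is $a\kappa$, and we leave the plant.

Suppose that $\psi(a,x)<\kappa$. Then $t$ is small, $\Gamma\lambda/a<\kappa$ and $e^{-a}<\kappa$. Let $q_0=\Gamma x/(8n)$, and hide the plant with
$$q_0+\lambda/a\le q<2(q_0+\lambda/a)\le\tfrac12.$$
The left side of the claim is at most $2q_0a+2\lambda+\lambda\ln(a/\lambda)$.

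Since $\kappa\ge\Gamma x/(2n)=4q_0$, we have $\psi\ge2q_0+\frac14\min\{\kappa,\Gamma\lambda/z\}+\frac14\min\{\kappa,e^{-z}\}$. Integration gives
$$\int_0^a\psi\,dz\ \ge\ 2q_0a+\frac{\Gamma\lambda}{4}\Big(1+\ln\frac{a\kappa}{\Gamma\lambda}\Big)+\frac\kappa4\ln\frac1\kappa.$$
Either $\kappa\ge1/2$ or $\kappa\ge\Gamma\lambda/2$, so $\lambda\ln\frac1\kappa\le\lambda+\frac\kappa4\ln\frac1\kappa$. The claim now follows from $\ln\frac a\lambda=\ln\frac{a\kappa}{\Gamma\lambda}+\ln\Gamma+\ln\frac1\kappa$ and $\Gamma/4\ge3+\ln\Gamma$. □

Next, we show that an affordable plan can be carried out however the design is wired. We need this for two objectives simultaneously, one of which will count disrupted plants.

**Lemma 3.** *Let a design have plant degrees $1\le x_i\le n/C$, in any order. Suppose that a plan with cut plants $X$ and hidden plants $H$ satisfies*
$$\sum_{i\in X}\lambda_i\le4K,\qquad\sum_{i\in H}\lambda_i\ln(1/q_i)\le J+K.$$
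*Then, for any $w^1,w^2\in\mathbb R_+^m$, there are $T$ and $U$ with $|T|=t$, $e(U,T)\le\ell$ and*
$$\sum_{i\notin U}w_i^p\le\sum_iw_i^pq_i\qquad(p=1,2).$$

*Proof.* In both cases below, $U$ consists of $X$ and all plants with no neighbor in $T$.

*Large $t$.* At most $4Kn/t\le\ell+k/3$ arcs meet $X$. Let $B_0$ consist of the $\lfloor k/3\rfloor$ products with the most arcs to $X$. Then $e(X,B\setminus B_0)\le\ell$.

A left plant with $q_i<1$ has $x_i\le k/10$. A uniformly random set of $\lfloor k/3\rfloor$ products contains its neighborhood with probability at least
$$\Big(\frac{k}{5n}\Big)^{x_i}\ge\Big(\frac kn\Big)^{\Gamma x_i}=1-q_i.$$
By averaging, for each $p$ some set $B_p$ of this size contains the neighborhoods of left plants of total $w^p$-weight at least $\sum_{i\text{ left}}w_i^p(1-q_i)$. Any $t$-set $T$ disjoint from $B_0\cup B_1\cup B_2$ works.

*Small $t$.* Let $h=\ln(n/t)\ge1$. If $\ell\ge th$, then $J\le K$ and $\sum_H\lambda_i\le4K$. In that case we cut the hidden plants too, which only lowers their targets. If $\ell<th$, then $J+K\le3\varepsilon th$. We may thus assume that
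$$\sum_X\lambda_i\le8\varepsilon(\ell+t),\qquad\sum_Hx_i\ln(1/q_i)\le3\varepsilon nh.\tag{5}$$

*Step 1: many products with few hidden neighbors.* Let $S_1,S_2,\dots$ be independent subsets of $H$, each containing $i$ independently with probability $q_i/\Gamma$. For a product $j$, let $r(j)$ be the first $r$ with $N(j)\cap H\subseteq S_r$. Its mean is $e^{g_j}$, where $g_j=\sum_{i\in N(j)\cap H}\ln(\Gamma/q_i)$. By (5), the average of the $g_j$ is at most $3\Gamma\varepsilon h\le h/200$.

The values of $r(j)$ partition $B$ into cells. Choose a product $j^*$ uniformly and independently. Let $Y$ be its cell and let $S=S_{r(j^*)}$. Two applications of Markov's inequality give $r(j^*)\le100e^{h/2}$ with probability at least $0.98$. The cells with such an index and fewer than $8t$ members contain at most $800te^{h/2}\le n/100$ products. Hence $|Y|\ge8t$ with probability at least $0.97$.

Every hidden neighbor of $Y$ lies in $S$. Given $j^*$, the set $S$ has the law of $S_1$ conditioned to contain $N(j^*)\cap H$. Also, given the partition, each cell is selected with probability proportional to its size. With $z_i=|N(i)\cap Y|/|Y|$, these facts give
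$$\Pr(i\in S)\le\frac{x_i}{n}+\frac{q_i}{\Gamma}\le\frac{q_i}{100}\quad(i\in H),\qquad \mathbb Ez_i=\frac{x_i}{n}\quad(i\in A).\tag{6}$$

*Step 2: missing enough left plants.* Call a left plant *heavy* if $\lambda_i\ge10^{-3}$ and *light* otherwise. Give each heavy plant the mass $v_i^p=w_i^pe^{-\Gamma\lambda_i}=w_i^p(1-q_i)$, and let $V^p$ be the total mass. Call a heavy plant *good* if $z_i\le200x_i/n$, which implies $z_i\le1/8$.

Let $\mathcal E$ be the event that $|Y|\ge8t$ and that, for both $p$, the good plants have mass at least $V^p/2$. By (6) and Markov's inequality, $\Pr(\mathcal E)\ge0.95$.

On $\mathcal E$, independently choose good plants $i_1$ and $i_2$, with probabilities proportional to $v^1$ and $v^2$. Omit $i_p$ if $V^p=0$. Let $T'$ be a uniformly random $2t$-subset of $Y\setminus(N(i_1)\cup N(i_2))$. Let $W^p$ be the $w^p$-weight of the heavy plants with no neighbor in $T'$. We claim that $\Pr(W^p<V^p\mid\mathcal E)\le0.01$.

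By symmetry, take $p=1$, and assume $V^1>0$. Condition on Step 1 and on $i_2$, and let $P_0$ be the uniform law on $2t$-subsets of $Y\setminus N(i_2)$. Each successive draw is made from at least $|Y|/2$ products, so every good $i$ satisfies
$$P_0(\text{the subset misses }N(i))\ge(1-2z_i)^{2t}\ge e^{-1600\lambda_i}.$$
The law of $T'$ is a mixture of the laws $P_0(\,\cdot\mid\text{misses }N(i))$. Its density with respect to $P_0$ is therefore at most
$$\frac2{V^1}\sum_{i\text{ good},\ N(i)\cap T'=\emptyset}w_i^1e^{-(\Gamma-1600)\lambda_i}\le\frac{W^1}{100V^1}.$$
This density is below $0.01$ when $W^1<V^1$, which proves the claim.

*Step 3: the other plants.* The set $T'$ is drawn from at least $3|Y|/4$ products. By (6),
$$\mathbb E\big[e(\{i\},T')\mathbb 1_{\mathcal E}\big]\le3\lambda_i\qquad(i\in A).$$
Light plants have $q_i\ge300\lambda_i$. Thus, for every light or hidden plant, the probability that $\mathcal E$ holds and the plant meets $T'$ is at most $q_i/100$.

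For each $p$, Markov's inequality bounds by $0.01$ the probability that $\mathcal E$ holds and the light and hidden neighbors of $T'$ weigh more than $\sum_{i\text{ light or hidden}}w_i^pq_i$. By (5), the probability that $\mathcal E$ holds and $e(X,T')>\ell+t$ is also at most $0.01$.

With probability at least $0.9$, the event $\mathcal E$ holds and none of the five bad events of Steps 2 and 3 occurs. Fix such an outcome. Delete from $T'$ the $t$ products with the most arcs to $X$. The remaining set $T$ has $e(X,T)\le\ell$ and satisfies both weight bounds. □

### 3.3. An upper bound on PCID

**Proposition 1.** *If $\mathcal D$ fits a thin profile $\mathbf x$, then $\delta_\gamma^{k,\ell}(\mathcal D)\le\Phi_\gamma^{k,\ell}(\mathbf x)$.*

*Proof.* Add arcs until the degrees of $\mathcal D$ are a permutation of $\mathbf x$. An *option* for a plant is a treatment for its actual degree, together with a decision whether to *flag* the plant for disruption. Consider the linear program in which each plant chooses a probability distribution over its options. It minimizes the expected value of $\sum_{i\text{ unflagged}}c_iq_i$, subject to three constraints in expectation:

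- the first charges total at most $K$;
- the second charges total at most $J+K$;
- $\sum_{i\text{ flagged}}q_i\le\gamma$.

Leaving every plant, unflagged, is feasible. Give the constraints the multipliers $\mu(\nu-1)$, $\mu$ and $\tau$. Minimizing over the flag turns the coefficient of $q_i$ into $\min\{c_i,\tau\}$. By Lemmas 2 and 1, the dual function is at most the expression in (4). The dual function is continuous, so restricting to $\mu,\tau>0$ does not change its supremum. Hence the optimal value is at most $\Phi=\Phi_\gamma^{k,\ell}(\mathbf x)$.

At an optimal vertex, at most three plants use more than one option. Cut those that are not safe, which adds at most $3K$ to the first charges. At most one of them is safe, since flag probability could otherwise be moved between two safe plants in either direction. If there is one, flag it completely.

The resulting plan satisfies the hypotheses of Lemma 3, and
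$$\sum_{i\text{ flagged}}q_i<\gamma+1,\qquad\sum_{i\text{ unflagged}}c_iq_i\le\Phi.$$
Apply Lemma 3 with $w_i^1=\mathbb 1\{i\text{ flagged}\}$ and $w_i^2=c_i\mathbb 1\{i\text{ unflagged}\}$. At most $\gamma$ flagged plants lie outside $U$, and the other plants outside $U$ have capacity at most $\Phi$. Thus $c_\gamma(A\setminus U)\le\Phi$. □

## 4. Worst-case performance of the random design

We now prove the opposite inequality for $\mathcal G(\mathbf x)$.

**Proposition 2.** *Let $\mathbf x$ be thin. With probability at least $1-1/n$,*
$$\delta_\gamma^{k,\ell}(\mathcal G(\mathbf x))\ge\Phi_\gamma^{k,\ell}(\mathbf x)\quad\text{for all }k<n,\ \ell\ge0,\ \gamma\le n.$$

We use two standard facts. First, a convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable (Hoeffding, 1963, Theorem 4). In particular, a variable $Z$ of either kind with mean $\Lambda$ has $\mathbb Ee^{-Z}\le e^{-\Lambda/2}$. Second, for nonnegative nonincreasing functions of distinct coordinates of a multinomial vector, the expected product is at most the product of the expectations (Joag-Dev and Proschan, 1983).

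**Lemma 4.** *If $Z\ge0$, $a,\Lambda\ge0$ and $\mathbb Ee^{-Z}\le e^{-\Lambda/2}$, then*
$$-\ln\mathbb Ee^{-\min\{a,Z\}}\ge\min\{a(1-e^{-\Lambda/8}),\ \Lambda/8\}.$$

*Proof.* Since $e^{-\min\{a,Z\}}\le e^{-a}+(1-e^{-a})e^{-Z}$, the left side is at least
$$F(a)=-\ln\big(1-(1-e^{-a})(1-e^{-\Lambda/2})\big).$$
If $\Lambda<4$, then $F(a)\ge(1-e^{-a})(1-e^{-\Lambda/2})\ge\min\{a,1\}\Lambda/8$, which suffices. Let $\Lambda\ge4$. For $a\le\Lambda/4$,
$$F(a)\ge a-(e^a-1)e^{-\Lambda/2}\ge a(1-e^{-\Lambda/4}).$$
For larger $a$, we have $F(a)\ge F(\Lambda/4)\ge\Lambda/8$. □

To prove Proposition 2, fix $k,\ell,\gamma$ and $\mu,\nu,\tau$. Write
$$a_i=\min\{c_i,\tau\}/\mu,\qquad\omega_i=\omega_\nu(a_i,x_i),\qquad\rho=\varepsilon\nu/2.$$
For a $t$-set $T$, let $Z_i=e(\{i\},T)$ in $\mathcal G(\mathbf x)$, and put
$$W(T)=\sum_{i\text{ safe}}a_i+\sum_{i\text{ not safe}}\min\{a_i,\rho Z_i\}.$$
A safe plant has $x_i>\varepsilon(\ell+k)$, so $Z_i\ge Cx_i-k>\ell$. Hence any $U$ with $e(U,T)\le\ell$ contains no safe plant, and
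$$c_\gamma(A\setminus U)\ge\mu\sum_{i\notin U}a_i-\gamma\tau\ge\mu\big(W(T)-\rho\ell\big)-\gamma\tau.$$
Call $T$ *bad* if
$$W(T)<\sum_i\omega_i-J-\nu\varepsilon\Big(\frac\ell2+\frac{tk}n\Big).\tag{7}$$
If no set is bad, then $\delta_\gamma^{k,\ell}(\mathcal G(\mathbf x))$ is at least the expression in braces in (4).

We show that a bad set exists with probability at most $n^{-8}e^{-\ell}$. Letting that expression increase to its supremum gives the same bound on $\Pr(\delta_\gamma^{k,\ell}<\Phi_\gamma^{k,\ell})$. Summing over $k$, $\ell$ and $\gamma\le n$ then proves the proposition.

### 4.1. Large sets of products

Safe plants contribute exactly $\omega_i$ to $W(T)$. Other plants with $x_i>k/10$ contribute at least $\omega_i$, because $\rho Z_i\ge\rho(Cx_i-k)\ge\nu\lambda_i$. In particular, no set is bad if $k=0$.

Let $k\ge1$, $p=k/n$ and $\theta=\ln(1/p)\ge\eta$. Define $\sigma$ by $\sigma\rho=10\theta/\eta^2$. For each remaining plant, let $Z_i'\le Z_i$ count its arcs to $T$ from Step 2 of Definition 2. These variables are independent, and
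$$\mathbb Ee^{-\sigma\rho Z_i'}\le\big(p+(1-p)p^{10/\eta^2}\big)^{Cx_i}\le p^{Cx_i/2}.$$
The last inequality holds because $(1+\sqrt p)\,p^{10/\eta^2-1/2}\le1$.

Apply Lemma 4 with $\Lambda=C\theta x_i$. We have $1-e^{-\Lambda/8}\ge\kappa(x_i)$. Since $\sigma\nu=20\theta/(\varepsilon\eta^2)$, we also have $\Lambda/8\ge\sigma\nu\lambda_i$. Therefore
$$\mathbb Ee^{-\sigma\min\{a_i,\rho Z_i'\}}\le e^{-\sigma\omega_i}.$$
By (7) and Markov's inequality,
$$\Pr(T\text{ is bad})\le e^{-\sigma\rho(\ell+2\eta k)}\le e^{-\ell-20k\theta/\eta}.$$
Finally, $n\le\binom nk\le e^{k(\theta+1)}\le e^{2k\theta/\eta}$. A bad set thus exists with probability at most $n^{-9}e^{-\ell}$.

### 4.2. Small sets of products

Here no plant is safe and $\beta\rho=5\nu$. For each block $b$, define
$$\Xi_b=\sum_{i\in b}\min\{\beta a_i,5\nu Z_i\},\qquad F_b=-\ln\mathbb Ee^{-\Xi_b}\ge0,\qquad\Omega_b=\beta\sum_{i\in b}\omega_i.$$
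The variables $\Xi_b$ are independent and sum to $\beta W(T)$.

**Lemma 5.** *For small $t$, $\sum_b(\Omega_b-F_b)\le2\nu t$.*

*Proof.* Every block has $\sum_{i\in b}\lambda_i\le\zeta t$, so $\Omega_b\le\beta\nu\zeta t\le\nu t/2$. At most one block contains capacities strictly on both sides of $\tau$. At most one contains both an $a_i\ge1$ and an $a_i<1$. These exceptional blocks contribute at most $\nu t$ in total.

In any other block, let $V=\beta\sum_{i\in b}a_i$ and $\pi_i=\beta a_i/V$. Then $\pi$ is one of the two distributions used in Step 3 of Definition 2. Let $Z_i''$ count the products of $T$ that pick $i$ from $\pi$, and let $Z_i'$ count the arcs from $i$ to $T$ created in Step 2. Bound each $Z_i$ from below by whichever of these has the larger mean, namely $\Lambda_i=\max\{t\pi_i,C\lambda_i\}$. Lemma 4 and the two standard facts give
$$F_b\ge\sum_{i\in b}\min\{\beta a_i(1-e^{-\Lambda_i/8}),\ \Lambda_i/8\}.\tag{8}$$

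*Case 1: all $a_i<1$, or $V\le t/8$.* Under the first condition, $\beta a_i\kappa(x_i)\le\beta\Gamma\lambda_i\le\Lambda_i/8$. Under the second, $\beta a_i\le t\pi_i/8\le\Lambda_i/8$. Also $1-e^{-\Lambda_i/8}\ge\kappa(x_i)$. Hence (8) gives $F_b\ge\beta\sum_{i\in b}a_i\kappa(x_i)\ge\Omega_b$.

*Case 2: all $a_i\ge1$ and $V>t/8$.* Let $a_b^+$ and $a_b^-$ be the largest and smallest $a_i$ in the block, and put
$$G_b=\ln(e+V/t),\qquad f_b(a)=t\min\{\nu,a,G_b\}+\min\{\nu t,a\}.$$
We prove that
$$\Omega_b\le f_b(a_b^+)/200,\qquad F_b\ge f_b(a_b^-)/200.\tag{9}$$

For the first inequality, $\kappa\le\min\{1,\Gamma\lambda\}$ implies
$$\psi\le\Gamma\big(\lambda/t+\min\{1,\lambda/z\}+\min\{\lambda,e^{-z}\}\big).$$
For $a\ge1$, each of the last two terms has integral over $(0,a)$ at most $2\lambda\ln(e+a/\lambda)$. Consequently,
$$\omega_i\le\min\big\{\nu\lambda_i,\ \ \Gamma a_i\lambda_i,\ \ \Gamma a_i\lambda_i/t+4\Gamma\lambda_i\ln(e+a_i/\lambda_i)\big\}.$$
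By Jensen's inequality and the monotonicity of $u\mapsto u\ln(e+V/u)$,
$$\sum_{i\in b}\lambda_i\ln(e+a_i/\lambda_i)\le\zeta t\ln\Big(e+\frac V{\zeta t}\Big)\le\zeta\ln(e/\zeta)\,tG_b.$$
Thus
$$\Omega_b\le4\beta\Gamma\zeta\ln(e/\zeta)\min\{\nu t,\ ta_b^+,\ a_b^++tG_b\}\le f_b(a_b^+)/200.$$

For the second inequality, $\sum_{i\in b}Z_i\ge t$ implies that $\Xi_b\ge\min\{\nu t,a_b^-\}$ always. The same lower bound holds for $F_b$. It therefore suffices to show $F_b\ge tg/112$, where $g=\min\{\nu,a_b^-,G_b\}$.

Suppose that $g\le7$. We have $\beta a_i\ge\max\{1,t\pi_i/8\}$, and $\max\{1,u\}(1-e^{-u})\ge u/2$ for $u\ge0$. So (8) gives $F_b\ge t/16\ge tg/112$.

Suppose that $g>7$, so that $V\ge te^g/2$. If $\Xi_b\le tg/4$, consider $S=\{i\in b:\beta a_i\le5\nu Z_i''\}$. Every member of $S$ is picked, and
$$|S|\le t/4,\qquad\pi(S)\le\frac{tg}{4V}\le1,\qquad\sum_{i\in b\setminus S}Z_i''\le t/4.$$
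Order the $t$ picks from $\pi$ and classify them as first visits to members of $S$, repeat visits to members of $S$, and all others. There are at least $t/2$ repeat visits and at most $3^t$ classifications. For a fixed classification, the values of the first visits determine $S$, and the remaining picks are independent of them. Hence
$$\Pr(\Xi_b\le tg/4)\le3^t\Big(\frac{tg}{4V}\Big)^{t/2}\le\big(\tfrac92ge^{-g}\big)^{t/2}\le e^{-tg/4}.$$
It follows that $\mathbb Ee^{-\Xi_b}\le2e^{-tg/4}\le e^{-tg/8}$. This proves (9).

The blocks are consecutive, so the intervals $(a_b^-,a_b^+)$ are disjoint. The increase of $f_b$ over any interval is at most that of $t\min\{\nu,a\}+\min\{\nu t,a\}$, whose total increase is $2\nu t$. By (9), the blocks of Case 2 contribute at most $\nu t/100$ in total. □

Let $h=\ln(n/t)$. Lemma 5, inequality (7) and Markov's inequality give
$$\Pr(T\text{ is bad})\le\exp\big(2\nu t-10th-5\nu\ell-10\nu tk/n\big)\le e^{-10th-\ell}.$$
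There are at most $e^{2th}$ sets $T$, and $th\ge\ln n$. A bad set thus exists with probability at most $n^{-8}e^{-\ell}$. This completes the proof of Proposition 2. □

### 4.3. General profiles

Let $\mathbf x$ be any profile, and let $m_0$ be the number of its entries above $n/C$. Let $\mathbf x^\circ$ be the remaining thin profile, on plants $m_0+1,\dots,m$. For $k<n$, define
$$\Phi_\gamma^{k,\ell}(\mathbf x)=\min_{\substack{r\in\{0,\dots,m_0\}\\ rt\le\ell}}\Big\{\sum_{i=r+\gamma+1}^{m_0}c_i+\Phi^{k,\ell-rt}_{(\gamma+r-m_0)^+}(\mathbf x^\circ)\Big\}.\tag{10}$$
The index is taken to be zero for the empty profile and for $k=n$.

**Theorem 1.** *For any capacities and any profile with $|\mathbf x|\ge n$, the design $\mathcal G(\mathbf x)$ has at most $2C|\mathbf x|$ arcs. With probability at least $1-1/n$, it dominates every design $\mathcal D$ that fits $\mathbf x$. More precisely, for all $k$, all $\ell$ and all $\gamma\le n$,*
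$$\delta_\gamma^{k,\ell}(\mathcal D)\le\Phi_\gamma^{k,\ell}(\mathbf x)\le\delta_\gamma^{k,\ell}(\mathcal G(\mathbf x)).\tag{11}$$
*The left inequalities always hold, and the right ones hold simultaneously with probability at least $1-1/n$.*

*Proof.* The arc count is (3). Call a plant *full* if it serves every product. Add arcs until the degrees of $\mathcal D$ are a permutation of $(n,\dots,n,\mathbf x^\circ)$.

Suppose that $i<i'$, that $i'$ is full and that $i$ is not. Exchanging their neighborhoods does not decrease (1). To see this, take a feasible pair $(T,U)$ after the exchange. If $U$ contains $i'$ but not $i$, replace $i'$ by $i$, and otherwise keep $U$. The resulting pair is feasible before the exchange, and its objective is no larger. We may therefore assume that plants $1,\dots,m_0$ are full, as they are in $\mathcal G(\mathbf x)$.

In such a design, placing $r$ full plants in $U$ uses exactly $rt$ arcs, and the largest $r$ are the best choice. Plant disruptions then remove the surviving full plants first. Hence PCID satisfies recursion (10), with $\delta$ in place of $\Phi$. Propositions 1 and 2, applied to the remaining plants, give (11). □

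## 5. Universal designs

The construction in Definition 2 does not use the uncertainty sets. A profile that accommodates all designs of a given size therefore yields one design that serves for all of them.

**Theorem 2.** *Let $\max\{m,n\}\le M\le mn$, and let the capacities take $L$ distinct values. There is a design with at most*
$$2CM\min\{15L,\ 1+\ln(mn/M)\}$$
*arcs that dominates every design with at most $M$ arcs. For an explicit profile $\mathbf x$, the design $\mathcal G(\mathbf x)$ has these properties with probability at least $1-1/n$.*

*Proof.* Every design with at most $M$ arcs fits $x_i=\min\{n,\lfloor M/i\rfloor\}$, and
$$n\le|\mathbf x|\le\int_0^m\min\{n,M/z\}\,dz=M\big(1+\ln(mn/M)\big).$$
Theorem 1 gives the second bound.

For the first, let $|\mathcal D|\le M$, and consider a class of $p$ plants of equal capacity. Put $\Delta=\lceil4M/p\rceil$. We rewire the class so that its degrees are at most $3\Delta$, without decreasing (1).

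Split each neighborhood of size above $\Delta$ into the fewest pieces of size at most $\Delta$. There are at most $p/4$ such plants and at most $2M/\Delta\le p/2$ pieces. Thus every piece can be given its own *host*, a plant of the class with degree at most $\Delta$. If $v_0$ has pieces $P_1,\dots,P_r$ with hosts $v_1,\dots,v_r$, set
$$N'(v_0)=N(v_1),\qquad N'(v_j)=N(v_j)\cup N(v_{j+1})\cup P_j\quad(1\le j\le r),$$
where $N(v_{r+1})=\emptyset$.

Take a feasible pair $(T,U)$ in the rewired design. We convert it to a pair for the original design, treating each list $v_0,\dots,v_r$ separately.

- If $v_0\notin U$, keep $U$. The hosts' neighborhoods have only grown.
- If $v_0\in U$ and $v_j$ is the first host outside $U$, replace $v_0$ by $v_j$. This uses no more arcs, since $N(v_s)\subseteq N'(v_{s-1})$ for $1\le s\le j$.
- If the whole list lies in $U$, keep $U$. Every product has at least as many arcs to the list after rewiring. Indeed, it keeps its arcs to hosts. If it had such an arc, it gains one to the predecessor of its first host, which replaces any arc to $v_0$. If it had none, any arc to $v_0$ is replaced through a piece.

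The objective in (1) is unchanged because the capacities in the class are equal.

After every class is rewired, the design dominates $\mathcal D$ and fits the profile obtained by sorting the values $\min\{n,3\Delta\}$. This profile does not depend on $\mathcal D$, and its sum lies between $n$ and $12LM+3m\le15LM$. Apply Theorem 1. □

**Remark 1.** For identical plants of unit capacity, $\delta_\gamma^{k,\ell}=(\delta_0^{k,\ell}-\gamma)^+$, so Assumption 1 is unnecessary. Theorem 2 then gives a counterpart of the 2-long chain for every $m$, $n$ and $M$, up to a constant factor in arcs.

Higher chains behave very differently. Counting arcs shows that every balanced $Q$-regular design with unit capacities has $\delta_\gamma^{k,\ell}\ge(n-k-\lfloor\ell/Q\rfloor-\gamma)^+$. By Lemma 3 of Mehmanchi et al. (2020), the $Q$-long chain attains equality when $(Q-1)^2\le\ell\le nQ$. In that range it is a *least* robust $Q$-regular design. □

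The dependence on the capacities in Theorem 2 cannot be removed.

**Theorem 3.** *Let $m=n$, $d=\lceil\ln n\rceil$ and $M=(d+1)n$, and let $L$ be an integer with $1\le L\le\log_4(n/(200d))$. There are capacities with $L+1$ distinct values for which the following holds, with uncapacitated arcs and no disruptions. If $R(\mathcal G)\ge R(\mathcal D)$ for every symmetric $\mathcal U_d$ and every $\mathcal D$ with at most $M$ arcs, then $|\mathcal G|\ge2^{-13}LM$.*

*Proof.* For $1\le j\le L$, class $j$ consists of $100d\,4^j$ plants of capacity $2^{-j}$. The remaining plants form class $L+1$ and have capacity $2^{-L-1}$.

Fix $j\le L$ and put $t=4^j$. Let $\mathcal U_d$ consist of the vectors with $t$ entries equal to $n$ and all others zero. Then $R$ is the minimum capacity of $N(T)$ over all $t$-sets $T$.

Divide class $j$ into $d$ groups of $100t$ plants, and let each product pick one random plant per group. Among the $td$ picks of a fixed $T$, each repeats an earlier pick with conditional probability at most $1/100$. The probability of at least $td/2$ repeats is at most $2^{td}10^{-td}<n^{-t}$. Hence, in some outcome, every $t$-set has at least $td/2$ neighbors in class $j$. Adding a perfect matching gives a design with at most $M$ arcs and $R\ge d\,2^j/2$.

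Let $X_i$ be the number of arcs of $\mathcal G$ at class $i$. Averaging over $T$ gives
$$\frac{d\,2^j}2\le R(\mathcal G)\le\sum_{i\le j-10}100d\,2^i+\sum_{i>j-10}\frac{4^j2^{-i}X_i}n.$$
The first sum is below $d\,2^j/4$, so $\sum_{i>j-10}2^{j-i}X_i\ge dn/4$. Summing over $j$ gives $2^{10}|\mathcal G|\ge Ldn/4\ge LM/8$. □

## 6. Generating flexibility designs

When the uncertainty sets are known, we can search over profiles. A profile is a *staircase* if each entry is $n$ or a power of two, and if it is constant on each index range $2^j\le i<2^{j+1}$. A staircase is a monotone sequence of at most $\log_2m+1$ terms chosen from at most $\log_2n+2$ values. There are thus at most $8mn$ staircases.

---

**Algorithm 1.** Degree-index algorithm for an arc budget $M$

STEP 1. List the staircases with $n\le|\mathbf x|\le4M$.

STEP 2. For each listed $\mathbf x$ and all $k\le n$ and $\ell\le mn$, compute $\Phi_\gamma^{k,\ell}(\mathbf x)$ to within $1/3$. Round the result to the nearest integer $\hat\Phi^{k,\ell}(\mathbf x)$, and set
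$$\hat R(\mathbf x)=\min_{k,\ell}\{\hat\Phi^{k,\ell}(\mathbf x)+\varphi(k)+c^{(a)}(\ell-\alpha)^+\}.$$

STEP 3. Choose $\mathbf x$ maximizing $\hat R$, and return $\mathcal G(\mathbf x)$.

---

**Theorem 4.** *Let the input consist of positive integer capacities, $\alpha$, $\gamma\le n$, a rational $c^{(a)}$, and rational values $\varphi(0),\dots,\varphi(n)$ of a symmetric demand uncertainty set.*

*(i) For any $M\ge\max\{m,n\}$, Algorithm 1 runs in polynomial time and returns a design $\mathcal G$ with at most $8CM$ arcs. With probability at least $1-1/n$,*
$$R(\mathcal G)\ge\max_{|\mathcal D|\le M}R(\mathcal D).$$

*(ii) Let $R_0$ be an attainable rational target, and let $M^*$ be the fewest arcs of a design without isolated vertices that has $R\ge R_0$. A randomized polynomial-time algorithm returns a design with at most $8CM^*$ arcs that has $R\ge R_0$ with probability at least $1-1/n$.*

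*Proof.* Let $\mathcal D$ have sorted plant degrees $y_1\ge\dots\ge y_m$. On the range $2^j\le i<2^{j+1}$, let $x_i$ be $y_{2^j}$ rounded up to a power of two and capped at $n$. Then $\mathcal D$ fits the staircase $\mathbf x$, and
$$n\le|\mathbf x|\le2\sum_j2^jy_{2^j}\le4|\mathcal D|.$$

The number $\hat\Phi$ equals $\lfloor\Phi\rfloor$ or $\lceil\Phi\rceil$. PCID values are integers, so (11) remains valid with $\hat\Phi$ in place of $\Phi$. By (2), $R(\mathcal D)\le\hat R(\mathbf x)$ whenever $\mathcal D$ fits $\mathbf x$. For the selected staircase, $\hat R(\mathbf x)\le R(\mathcal G(\mathbf x))$ with probability at least $1-1/n$. Together with (3), this proves the guarantee in (i).

For (ii), select a staircase of smallest sum among those with $|\mathbf x|\ge n$ and $\hat R(\mathbf x)\ge R_0$. The same inequalities apply.

It remains to implement STEP 2. By (10), it suffices to evaluate (4). If $k=\ell=0$, every plant is safe and $\Phi=c_\gamma(A)$. Otherwise, $K\ge\varepsilon/2$.

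The objective in (4) is concave in $(\mu,\mu\nu,\tau)$. Indeed, $\Psi(a)=\int_0^a\psi\,dz$ is concave and nondecreasing, so $\mu\Psi(\min\{c_i,\tau\}/\mu)$ is concave, and the other terms are linear or minima of concave functions.

The objective is at most $\sum_ic_i-\mu\nu K$, and $\Phi\ge0$ by Proposition 1. We may therefore restrict to
$$0<\mu\le\mu\nu\le\Big(1+\sum_ic_i\Big)/K,\qquad0<\tau\le c_1.$$
On this region, the absolute value of the objective is bounded by a number with polynomially many bits. By concavity, keeping the variables an exponentially small distance from the boundary changes the supremum negligibly. The integrals have closed forms once the crossing point in $\psi$ is located by bisection. The ellipsoid method (Grötschel et al., 1988) thus finds the supremum to within $1/3$ in polynomial time. □

**Remark 2.** Exact optimization is NP-hard. Take $n=2$ and $M=m$, with uncapacitated arcs and no disruptions. Let either product have demand $\sum_ic_i$ while the other has none. Sales of $\frac12\sum_ic_i$ can be guaranteed exactly when the capacities split into two parts of equal sum. □

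## 7. Conclusion

We studied worst-case flexibility design under symmetric demand uncertainty, arbitrary arc disruptions and at most $n$ plant disruptions. Up to a constant factor in arcs, the best achievable performance is determined by the capacities and the sorted plant degrees, and random wiring attains it. This gives a constant-factor approximation algorithm with no loss in sales. It also identifies the cost of not knowing the uncertainty sets: a constant factor for identical plants, and a factor of order $\log n$ for the worst capacity vectors in balanced systems.

Two questions remain open. The first is how small the constant can be made. The second is whether a similar approximation exists for asymmetric demand, where the identities of a plant's products can matter as well as their number.
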